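# Order Dependence of Conditionally Independent Random Function Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous, real-valued random function $\mathbf f$ is evaluated without noise at $n$ locations, each chosen in view of the earlier observations. For a Gaussian prior the posterior may be computed as though the locations were deterministic, so it depends only on the unordered data. We determine how far this extends to other priors. A posterior formula valid for all sequential designs always exists, but it may have to assign different posteriors to different orderings of the same data. The worst-case number of posteriors per data set is exactly $1$ if all predictive distributions at new locations have densities, $\binom{n}{\lfloor n/2\rfloor}$ if they have no singular continuous part, and $n!$ in general. For each $n\ge3$, the middle value is attained by a stationary Gaussian random function of finite rank with an unknown, two-valued length scale. The last value is attained by a smooth random function. Under a suitable design its unordered data are independent of $\mathbf f(0)$, while the ordered data reveal which of $n!$ equally likely intervals contains $\mathbf f(0)$.

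## 1 Introduction

In Bayesian optimization and in the design of computer experiments, what is known about a random function $\mathbf f$ is usually stored as a data set
$$\{(X_1,\mathbf f(X_1)),\dots,(X_n,\mathbf f(X_n))\}.$$
Each location may have been chosen using the earlier values. Nevertheless one computes the posterior as if the locations had been fixed in advance. Fixed locations can be visited in any order, so this practice suggests that the order of evaluation may be forgotten.

For Gaussian priors it may. Bect, Bachoc and Ginsbourger [2, Prop. 2.6] prove that the usual formulas remain valid under sequential designs, and Stein and Staton [12] prove that exact Gaussian conditions can be reordered. In sampling from a finite population, the unordered data are sufficient whatever the design (Basu [1]). Benning [3] formulates the question for general continuous random functions. He calls a formula for the posterior *plug-in consistent* (PIC) if it remains valid at sequentially chosen locations, and he points out that a badly chosen version of a conditional distribution need not be PIC. A similar dependence on versions arises in causal inference, where Gill and Robins [8] remove it by continuity assumptions.

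We exhibit an obstruction that no choice of version removes. Already for a mixture of two Gaussian priors, it can happen that **no** function of the unordered data is the correct posterior for all designs. To measure the failure, let $N_n(\mathbf f)$ be the number of different posteriors that a PIC formula must be able to assign to the orderings of one data set of size $n$. For exact evaluations of continuous real-valued random functions we find its largest possible value in three classes.

| Predictive distributions, under every design | Largest value of $N_n$ |
|---|---|
| absolutely continuous at new locations | $1$ |
| absolutely continuous plus atoms | $\binom{n}{\lfloor n/2\rfloor}$ |
| arbitrary | $n!$ |

Thus the part of the order that must be stored takes, in the worst case, no bits, about $n$ bits, or about $n\log_2 n$ bits.

For two evaluations, the mechanism is the Jacobian factor familiar from the Borel–Kolmogorov paradox (see [5]). Here, however, no variable is reparametrized: the prior, the observed pairs and even the design stay the same. We know of no earlier example of this kind and no earlier bounds on $N_n$ for these classes.

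**Remark 1.1 (Relation to [3]).** Theorem 2.10 of [3] ("Conditionally independent sampling") asserts, in part, that every measurable formula valid at deterministic locations is PIC. This would force $N_n=1$ for every prior, so our examples show that it does not hold as stated. Remark 2.5 locates the gap. The Gaussian conclusion of [3] is correct (Appendix A).

**Outline.** Section 2 states the results, first for two evaluations (Section 2.1) and then in general (Section 2.2), followed by the examples that attain the bounds (Section 2.3). Section 3 gives two applications and Section 4 contains the proofs. The appendices treat Gaussian priors and the passage from Cantor sets to smooth functions.

## 2 Order dependence of random function evaluation

Let $\mathbb X$ be locally compact, separable and metrizable. Then $C=C(\mathbb X,\mathbb R)$ is Polish and the evaluation map is continuous [3, Thm. B.1]. Let $\mathbf f$ be a random element of $C$ with law $\mu$. Put $\mathbb D=\mathbb X\times\mathbb R$ and $[n]=\{1,\dots,n\}$. For $d\in\mathbb D^n$ we write $d_k=(x_k,y_k)$, and we use $d_{<k}$, $d_{\le k}$ and $d_A$ for subtuples. For a permutation $\sigma\in S_n$ let $d_\sigma=(d_{\sigma(1)},\dots,d_{\sigma(n)})$.

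**Definition 2.1 (Design).** Let $X_1,\dots,X_n$ be random locations, defined on any probability space carrying $\mathbf f$, and let $D_k=(X_k,\mathbf f(X_k))$. The locations form a *design* if each $X_k$ is conditionally independent of $\mathbf f$ given $D_{<k}$. The tuple $D=(D_1,\dots,D_n)$ is the *record*. The multiset of its entries is the *data set*.

These are the conditionally independent evolutions of [3], without noise or initial information.

**Definition 2.2 (PIC and the number of posteriors).** Let $Z$ be a measurable function of $\mathbf f$ with values in a standard Borel space. Let $\kappa$ be a probability kernel from $\mathbb D^n$ to that space. Following [3], we call $\kappa$ a *joint conditional distribution* for $Z$ if
$$\mathbb P(Z\in\cdot\mid D)=\kappa(D)\quad\text{a.s.}\tag{1}$$
for all deterministic designs, and *PIC* if (1) holds for all designs. We define
$$N_n(Z)=\min_{\kappa\text{ PIC}}\ \max_{d\in\mathbb D^n}\ \#\{\kappa(d_\sigma):\sigma\in S_n\}.$$

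So $N_n(Z)=1$ means that a symmetric PIC kernel exists. Taking image measures gives $N_n(Z)\le N_n(\mathbf f)$. We prove upper bounds for the whole function and lower bounds for the single value $\mathbf f(0)$.

**Remark 2.3 (Randomization is inessential).** For any design, the law of $(\mathbf f,D)$ can be realized with $X_k=h_k(D_{<k},U_k)$, where the $h_k$ are measurable and the $U_k$ are i.i.d. uniform and independent of $\mathbf f$. Fixing the $U_k$ gives a previsible design, in which $X_k$ is a function of $D_{<k}$. Equation (1) says that
$$\mathbb P(Z\in G,\ D\in H)=\mathbb E[\kappa(D;G)\mathbf 1_H(D)]$$
for all measurable $G$ and $H$, and this identity can be integrated over the $U_k$. Hence a kernel valid for all previsible designs is already PIC.

### 2.1 Simplified case: Two evaluations

Let $\varphi$ denote the standard normal density, in any dimension.

**Example 2.4 (A parabola or a line).** Let $\Theta\sim\mathcal N(0,1)$. According to an independent fair coin, let
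$$\mathbf f(x)=x^2+\Theta\qquad\text{or}\qquad\mathbf f(x)=\Theta x.$$
Choose $X_1\sim\mathcal N(0,1)$ independently. One parabola and one line pass through the first observation. Let $X_2=\mathbf f(X_1)/X_1-X_1$ be the other location at which they meet. Their parameters are $X_1X_2$ and $X_1+X_2$. In both cases
$$\mathbf f(X_i)=X_i(X_1+X_2),\qquad i=1,2.$$
The second observation is a function of the first. Bayes' formula for the first observation therefore gives
$$\frac{\mathbb P(\text{parabola}\mid D)}{\mathbb P(\text{line}\mid D)}=|X_1|\,\frac{\varphi(X_1X_2)}{\varphi(X_1+X_2)}.\tag{2}$$
The pair $(X_1,X_2)$ has a positive density, so every PIC kernel must give these odds for Lebesgue-almost every pair of locations. Exchanging the locations exchanges the two entries of the record and replaces $|X_1|$ by $|X_2|$. Since $\mathbf f(0)\ne0$ almost surely identifies the parabola, $N_2(\mathbf f(0))=2$.

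**Remark 2.5 (Deterministic locations do not detect the order).** If $\kappa$ is PIC, then every $d\mapsto\kappa(d_\sigma)$ is a joint conditional distribution, and so is their symmetric average. In Example 2.4 this average is not PIC, contrary to [3, Thm. 2.10(i)]. Part (ii) of that theorem fails as well, because the image of a kernel for $\mathbf f$ under evaluation at $x$ is always weakly continuous in $x$.

The gap lies in [3, Prop. 4.2] ("Consistency shuffle"). The lemma inside its proof holds outside a null set that depends on the index $y$, and it is then applied with the random index $y=g(\xi_1)$.

### 2.2 General case: Upper bounds

The *predictive distributions* of a design are the laws $\mathbb P(\mathbf f(X_k)\in\cdot\mid D_{<k},X_k)$.

**Definition 2.6 (Types of priors).** We call $\mathbf f$ *tame* if, for every design and every $k$, the predictive distribution almost surely has no singular continuous part. We say that $\mathbf f$ *has predictive densities* if it is almost surely absolutely continuous on the event $X_k\notin\{X_1,\dots,X_{k-1}\}$, again for every design and every $k$.

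The second property implies the first, since the prediction at a repeated location is a point mass. Countable mixtures of Gaussian priors are tame. Arbitrary mixtures of Gaussian priors with strictly positive definite covariances have predictive densities (Lemma A.1).

**Theorem 2.7 (How much of the order must be kept).** Let $\mathbf f$ be a random element of $C$ and let $n\ge1$.

1. A PIC kernel for $\mathbf f$ exists, so $N_n(\mathbf f)\le n!$.
2. If $\mathbf f$ is tame, then $N_n(\mathbf f)\le\binom{n}{\lfloor n/2\rfloor}$.
3. If $\mathbf f$ has predictive densities, then $N_n(\mathbf f)=1$.

Part 1 is the standard recursive construction of a filter, as in [4]. Parts 2 and 3 assume no continuity of the densities or the kernels.

### 2.3 Counterexamples

The bounds in parts 1 and 2 are both attained.

**Theorem 2.8 (Unknown length scale).** For every $n\ge3$ there is a centered stationary Gaussian random function $\mathbf g$ on $\mathbb R$, given by a finite trigonometric sum, with the following property. If $L$ is independent of $\mathbf g$ and uniform on $\{1,\sqrt2\}$, then $\mathbf f(x)=\mathbf g(Lx)$ is tame and
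$$N_n(\mathbf f(0))=N_n(\mathbf f)=\binom{n}{\lfloor n/2\rfloor}.$$

For $n=2$ the bound is attained by Example 2.4. In these examples the order changes the posterior weights of two candidate functions. In the next, different orders give posteriors that live on disjoint sets.

**Theorem 2.9 (The whole order is needed).** There is a random function $\mathbf f$ on $\mathbb R$ with $C^\infty$ paths, and with $Z=\mathbf f(0)$ uniform on $[0,1)$, such that for every $n\ge2$ some design of length $n$ has the following properties.

1. The record $D$ is exchangeable, and the data set is independent of $Z$.
2. Given $D$, the variable $Z$ is uniform on an interval $I(D)$ of length $1/n!$. Almost surely the intervals $I(D_\sigma)$, $\sigma\in S_n$, are pairwise disjoint.
3. If a kernel $\kappa$ takes at most $N$ values on the orderings of each data set, then
$$\mathbb E\sup_G\bigl|\kappa(D;G)-\mathbb P(Z\in G\mid D)\bigr|\ \ge\ 1-\frac N{n!}.$$

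In particular, $N_n(\mathbf f(0))=n!$ for all $n$.

**Remark 2.10 (Limitations).** The examples use exact evaluations and designs built for the purpose. We do not claim that common acquisition rules produce such designs. We also do not know whether $n!$ is attained for $n\ge3$ by a random function with real-analytic paths on $\mathbb R$.

## 3 Applications

### 3.1 Maximal probability of improvement

An optimizer that stores its history as a set can lose a factor $n!$ in its next step.

**Example 3.1 (Improvement from unordered data).** For every $n\ge2$ there are a smooth random function $\mathbf F$ and a design of length $n$ such that the event
$$\mathbf F(X_{n+1})>\max_{k\le n}\mathbf F(X_k)+1$$
has probability one for some $X_{n+1}$ computed from the record. It has probability at most $1/n!$ for every $X_{n+1}$ computed from the data set and independent randomness.

*Proof.* In the proof of Theorem 2.9, the design only evaluates a summand $\mathbf f_n$, which takes values in $[0,1]$ and is supported in $(n,n+1)$. Let $Z_n=\lfloor n!Z\rfloor$. Let $\chi\colon\mathbb R\to[0,1]$ be smooth and supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. Put
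$$\mathbf F(x)=\mathbf f_n(x)+3\chi(x+Z_n).$$
The same rule for choosing locations gives the same record. This record determines $Z_n$, and $X_{n+1}=-Z_n$ achieves the improvement. Conversely, an improvement requires $|X_{n+1}+Z_n|<\frac12$, and $Z_n$ is uniform on $n!$ integers and independent of the data set. ∎

### 3.2 Vanishing nugget

Singular covariance matrices are often handled by adding a small variance $\epsilon^2$ to the diagonal. The resulting formula is symmetric in the data, and its limit can be wrong for exact evaluations.

**Example 3.2 (The limit is not the posterior).** In Example 2.4, the odds computed with a nugget converge, as $\epsilon\to0$, to
$$\sqrt{\frac{X_1^2+X_2^2}{2}}\ \frac{\varphi(X_1X_2)}{\varphi(X_1+X_2)}.$$
This differs from the true odds (2) almost surely.

*Proof.* For $a\in\mathbb R^2$, the density of $\mathcal N(0,aa^T+\epsilon^2\mathrm{Id})$ at $\theta a$ is
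$$\frac1{2\pi\epsilon\sqrt{|a|^2+\epsilon^2}}\exp\Bigl(-\frac{\theta^2|a|^2}{2(|a|^2+\epsilon^2)}\Bigr).$$
Take $a=(1,1)$ and $\theta=X_1X_2$ for the parabola. Take $a=(X_1,X_2)$ and $\theta=X_1+X_2$ for the line. Finally, $|X_1|\ne|X_2|$ almost surely. ∎

## 4 Proofs

### 4.1 Upper bounds (Theorem 2.7)

We use three classical facts.

* **Disintegration with a parameter** [4, Prop. 7.27]. Let $q$ be a probability kernel from a measurable space $W$ to a product $S\times S'$ of standard Borel spaces, with first marginal $q_1$. There is a probability kernel $r$ from $W\times S$ to $S'$ such that $q(w;E\times G)=\int_E r(w,s;G)\,q_1(w;ds)$ for every $w$ and all measurable $E,G$.
* **Differentiation of measures** [10, Thms. 7.14, 7.15]. For a finite measure $\rho$ on $\mathbb R$, put $p(\rho,y)=\limsup_{l\to\infty}\frac l2\rho\bigl((y-\frac1l,y+\frac1l)\bigr)$, with $l\in\mathbb N$. Then $p(\rho,\cdot)$ is a density of the absolutely continuous part of $\rho$. The singular part is carried by the Lebesgue null set $\{p(\rho,\cdot)=\infty\}$.
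* **Sperner's theorem** [11]. A family of subsets of $[n]$, none containing another, has at most $\binom n{\lfloor n/2\rfloor}$ members.

**Lemma 4.1 (One step).** Fix a design, and suppose that $\mathbb P(\mathbf f\in\cdot\mid D_{<k})=\kappa(D_{<k})$ almost surely. Let $\kappa'$ be a probability kernel from $\mathbb D^k$ to $C$. Suppose that, for almost every value $(d,x)$ of $(D_{<k},X_k)$, the map $y\mapsto\kappa'(d,(x,y))$ is a conditional distribution of $f$ given $f(x)=y$ under the measure $\kappa(d)$. Then $\mathbb P(\mathbf f\in\cdot\mid D_{\le k})=\kappa'(D_{\le k})$ almost surely.

*Proof.* By conditional independence, the law of $\mathbf f$ given $(D_{<k},X_k)=(d,x)$ is $\kappa(d)$. For Borel sets $G\subseteq C$ and $H\subseteq\mathbb D^k$, the hypothesis gives
$$\int\mathbf 1_G(f)\,\mathbf 1_H\bigl(d,(x,f(x))\bigr)\,\kappa(d;df)=\int\kappa'\bigl(d,(x,f(x));G\bigr)\,\mathbf 1_H\bigl(d,(x,f(x))\bigr)\,\kappa(d;df).$$
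Integrate over $(d,x)$. ∎

*Proof of Theorem 2.7, part 1.* Start with $\kappa_0=\mu$. Given $\kappa_{k-1}$, disintegrate the law of $(f(x),f)$ under $\kappa_{k-1}(d)$, with parameter $(d,x)$. This gives a kernel $\kappa_k$ that satisfies the hypothesis of Lemma 4.1 for every $(d,x)$. By induction $\kappa_n$ is PIC. ∎

For the other parts we work with unnormalized measures. An observation at an atom restricts the current measure, and any other observation differentiates it. This priority of atoms over densities is the one used in lexicographic likelihood weighting [13]. The main task is to make repeated differentiation symmetric in a way that all designs respect.

Let $\mathcal M$ be the standard Borel space of finite measures on $C$. For $d\in\mathbb D^k$ and $\nu\in\mathcal M$, let $R_d\nu$ be the restriction of $\nu$ to $\{f:f(x_i)=y_i\text{ for all }i\}$. This is measurable in $(d,\nu)$. In the rest of this subsection, "a.e." refers to Lebesgue measure.

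**Lemma 4.2 (Derivatives).** There is a measurable map $(\nu,x,y)\mapsto\partial_{x,y}\nu\in\mathcal M$ such that, for all $\nu$, $x$ and Borel $G\subseteq C$, the function $y\mapsto\partial_{x,y}\nu(G)$ is a density of the absolutely continuous part of
$$E\mapsto\nu(G\cap\{f(x)\in E\}).\tag{3}$$
Moreover, for all $\nu,x,x',d$:

(a) $R_{(x,y)}\partial_{x,y}\nu=\partial_{x,y}\nu$ for a.e. $y$;

(b) $R_d\,\partial_{x,y}\nu=\partial_{x,y}R_d\nu$ for a.e. $y$;

(c) $\partial_{x',y'}\partial_{x,y}\nu=\partial_{x,y}\partial_{x',y'}\nu$ for a.e. $(y,y')$.

*Proof.* Let $\nu^x$ be the image of $\nu$ under evaluation at $x$. Disintegration with parameter $(\nu,x)$, applied after normalizing $\nu$, writes (3) as $r(\nu,x,y;G)\,\nu^x(dy)$. Set
$$\partial_{x,y}\nu=p(\nu^x,y)\,r(\nu,x,y;\cdot),$$
with the value $0$ if $\nu=0$ or $p(\nu^x,y)=\infty$. This has the density property.

Statement (a) holds because $r(\nu,x,y;\cdot)$ is carried by $\{f(x)=y\}$ for $\nu^x$-almost every $y$. For (b) and (c) it suffices to compare the two sides on each set $G$ of a countable generating algebra. In (b), both sides are then densities of the absolutely continuous part of the same measure.

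For (c), let $\rho$ be the image of $\nu|_G$ under $f\mapsto(f(x),f(x'))$. Let $\rho_y$ be the image of $(\partial_{x,y}\nu)|_G$ under $f\mapsto f(x')$. Outside the planar null set $\{p(\nu^x,\cdot)=\infty\}\times\mathbb R$ we have $\rho=\rho_y(dy')\,dy$. The absolutely continuous part of $\rho_y$ has density $y'\mapsto\partial_{x',y'}\partial_{x,y}\nu(G)$. Its singular part is carried by the section at $y$ of the Borel set $\{(y,y'):p(\rho_y,y')=\infty\}$, which is a planar null set by Fubini's theorem. Thus $\partial_{x',y'}\partial_{x,y}\nu(G)$ is a density of the absolutely continuous part of $\rho$. By symmetry, so is $\partial_{x,y}\partial_{x',y'}\nu(G)$. ∎

Statement (c) alone is not enough. Its null set depends on $x'$, and a design may choose $x'$ as a function of $y$. We need an identity that holds a.e. in the last value for **every** choice of the other arguments.

**Lemma 4.3 (Symmetric higher derivatives).** There are symmetric measurable maps $M\colon\mathbb D^k\to\mathcal M$, $k\ge0$, with $M(\emptyset)=\mu$, such that for all $k\ge1$, all $d\in\mathbb D^{k-1}$ and all $x\in\mathbb X$,
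$$M(d,(x,y))=\partial_{x,y}M(d)\quad\text{for a.e. }y.\tag{4}$$

*Proof.* For $k=1$ put $M((x,y))=\partial_{x,y}\mu$. Let $k\ge2$, and suppose that $M$ is defined on shorter tuples. For $d\in\mathbb D^k$ there are $k$ candidates,
$$K_i(d)=\partial_{d_i}M(d_{[k]\setminus\{i\}}),\qquad i\in[k].$$
Let $i\ne j$, and fix all coordinates of $d$ except $y_i$ and $y_j$. By induction,
$$K_i(d)=\partial_{d_i}\partial_{d_j}M(d_{[k]\setminus\{i,j\}})$$
for a.e. $y_j$ and every $y_i$. The same holds with $i$ and $j$ exchanged. Lemma 4.2(c) gives
$$K_i(d)=K_j(d)\quad\text{for a.e. }(y_i,y_j),\text{ whatever the other coordinates are.}\tag{5}$$

Say that $i$ *overrules* $j$ at $d$ if $K_i\ne K_j$ on a set of positive measure in the line obtained from $d$ by varying $y_i$. By Fubini's theorem this is a Borel condition on $d$. Call an index *free* if no index overrules it. Let $M(d)$ be the average of $K_j(d)$ over the free indices $j$, or $0$ if there are none. This map is measurable. It is symmetric, because permuting $d$ only relabels the candidates and the overruling relation.

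Now fix all coordinates except $y_k$. By (5) and Fubini's theorem, $k$ is free for a.e. $y_k$. Whether $k$ overrules a given $j$ does not depend on $y_k$. If it does, then $j$ is nowhere free on this line. If it does not, then $K_j=K_k$ a.e. on this line. So for a.e. $y_k$ there is a free index, and every free index $j$ satisfies $K_j=K_k$. This proves (4). ∎

*Proof of Theorem 2.7, parts 2 and 3.* Let $\mathbf f$ be tame. For $d\in\mathbb D^n$ put $B_0=\emptyset$ and $\nu_0=\mu$. Define recursively
$$B_k=\begin{cases}B_{k-1}&\text{if }R_{d_k}\nu_{k-1}\ne0,\\ B_{k-1}\cup\{k\}&\text{otherwise,}\end{cases}\qquad\qquad\nu_k=R_{d_{\le k}}M(d_{B_k}).$$
Both are measurable functions of $d_{\le k}$. Write $\bar\nu=\nu/\nu(C)$, with the convention $\bar0=\mu$.

*Step 1: For every design, almost surely $\nu_k\ne0$ and $\bar\nu_k=\mathbb P(\mathbf f\in\cdot\mid D_{\le k})$.*

Assume this for $k-1$, and fix $d_{<k}$ and $x=x_k$. Let $T$ be the countable set of atoms of $\nu_{k-1}^x$. If $y=y_k$ lies in $T$, then $\nu_k=R_{(x,y)}\nu_{k-1}$. For a.e. $y\notin T$, equation (4) and Lemma 4.2(a),(b) give
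$$\nu_k=R_{d_{<k}}R_{(x,y)}\partial_{x,y}M(d_{B_{k-1}})=\partial_{x,y}\nu_{k-1}.$$
For almost every value of $(D_{<k},X_k)$, the measure $\nu_{k-1}^x$ is a positive multiple of the predictive distribution. It therefore has no singular continuous part. Let $\lambda$ be the sum of Lebesgue measure and counting measure on $T$. Then
$$\nu_{k-1}(G\cap\{f(x)\in E\})=\int_E\nu_k(G)\,\lambda(dy)\tag{6}$$
for all Borel $G$ and $E$. Taking $G=C$ shows that $\nu_k\ne0$ almost surely. Equation (6) also shows that $\bar\nu_k$ satisfies the hypothesis of Lemma 4.1, which completes the induction.

Write $B=B_n$. Since $k\in B$ means $y_k\notin T$, equation (6) has the following consequence:
$$\mathbb P\bigl(D_{\le k}\in H,\ k\in B(D)\bigr)=0\quad\text{for every Borel }H\subseteq\mathbb D^k\text{ whose sections in }y_k\text{ are all null.}\tag{7}$$

*Step 2: Almost surely, $B(D)$ is an inclusion-minimal member of $\mathfrak B(D)$, where*
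$$\mathfrak B(d)=\{A\subseteq[n]:R_dM(d_A)\ne0\}.$$

It is a member by Step 1. Fix $A\subseteq[n]$ and $k\notin A$. It suffices to show that $R_{D_k}M(D_A)=0$ almost surely on the event $A\cup\{k\}\subseteq B(D)$. We prove, by induction on $l=k,\dots,n$, that almost surely on this event
$$R_{D_k}M(D_{A\cap[l]})=0.$$
The finite measure $M(d_{A\cap[k]})$ does not depend on $y_k$. Its restriction by $R_{d_k}$ is therefore nonzero for at most countably many $y_k$, and (7) gives the case $l=k$. If $l>k$ and $l\notin A$, nothing changes. If $l>k$ and $l\in A$, then for all $d_{<l}$ and $x_l$ and a.e. $y_l$,
$$R_{d_k}M(d_{A\cap[l]})=\partial_{d_l}R_{d_k}M(d_{A\cap[l-1]})$$
by (4) and Lemma 4.2(b). By (7) this identity holds almost surely on $\{l\in B(D)\}$. Its right side vanishes by the induction hypothesis.

*Step 3: Counting.* Let $\kappa(d)$ be the normalization of $R_dM(d_A)$, where $A=B(d)$ if this is a minimal member of $\mathfrak B(d)$. Otherwise let $A$ be the first minimal member in a fixed enumeration of the subsets of $[n]$. If $\mathfrak B(d)$ is empty, put $\kappa(d)=\mu$.

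By Steps 1 and 2, $\kappa$ is PIC. Since $M$ is symmetric, the collection
$$\{R_dM(d_A):A\text{ minimal in }\mathfrak B(d)\}$$
is the same for all orderings of $d$. By Sperner's theorem it has at most $\binom n{\lfloor n/2\rfloor}$ members. This proves part 2.

Finally, suppose that $\mathbf f$ has predictive densities. Then almost surely $B(D)$ consists exactly of the first visits to the distinct locations. Hence $\nu_n=R_DM(D')$, where $D'$ lists the distinct entries of $D$. The normalization of this expression is a symmetric kernel, and it is PIC by Step 1. This proves part 3. ∎

### 4.2 Unknown length scale (Theorem 2.8)

We first extend Example 2.4. For $j=1,2$, let $a_j\colon\mathbb R\to\mathbb R^r$ be continuously differentiable. For $x\in\mathbb R^r$ put
$$\Delta_j(x)=|\det(a_j(x_1),\dots,a_j(x_r))|.$$
Let $\mathbf f=\langle\Theta,a_J(\cdot)\rangle$, where $\Theta$ is standard normal in $\mathbb R^r$ and $J$ is independent and uniform on $\{1,2\}$. For $\eta=(\theta_1,\theta_2)\in\mathbb R^{2r}$ let
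$$h_\eta=\langle\theta_1,a_1(\cdot)\rangle-\langle\theta_2,a_2(\cdot)\rangle.$$

**Lemma 4.4 (Crossing points).** Let $n\ge r$. Suppose that for some $\eta^*$ we have $h_{\eta^*}(0)\ne0$, and that $h_{\eta^*}$ has distinct simple zeros $x_1,\dots,x_n$. Suppose also that $\Delta_1(x_B)\Delta_2(x_B)>0$ for all $r$-element sets $B\subseteq[n]$, and that the ratios $\Delta_2(x_B)/\Delta_1(x_B)$ are pairwise distinct. Then $N_n(\mathbf f(0))\ge\binom nr$.

*Proof.* By the implicit function theorem, the zeros extend to $C^1$ functions $x_i(\eta)$ on an open neighborhood $V$ of $\eta^*$, on which all the hypotheses persist. Let $d_i(\eta)\in\mathbb R^2$ be the corresponding crossing point of the graphs of $\langle\theta_1,a_1\rangle$ and $\langle\theta_2,a_2\rangle$.

Let $O\subseteq\mathbb D^r=\mathbb R^{2r}$ be the open set where $\Delta_1\Delta_2>0$. For $d\in O$ and each $j$, exactly one parameter $\theta_j(d)$ interpolates $d$, and it is a $C^1$ function of $d$.

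Fix $\sigma\in S_n$ and let $B=\sigma([r])$. The map
$$\Psi\colon V\to O,\qquad\Psi(\eta)=(d_{\sigma(1)}(\eta),\dots,d_{\sigma(r)}(\eta)),$$
has the $C^1$ left inverse $(\theta_1,\theta_2)$. Since the dimensions agree, $\Psi$ is a diffeomorphism onto an open set.

Choose $X_1,\dots,X_r$ i.i.d. standard normal, independently of $(J,\Theta)$. If $D_{\le r}=\Psi(\eta)$ for some $\eta\in V$, let $X_k=x_{\sigma(k)}(\eta)$ for $k>r$. Otherwise let $X_k=0$ for $k>r$. On the event $D_{\le r}\in\Psi(V)$, the function $\mathbf f$ is one of the two interpolants. Hence $D=d(\eta)_\sigma$, and on this event conditioning on $D$ is the same as conditioning on $D_{\le r}$.

Given $J=j$, the density of $D_{\le r}$ on $O$ is $\varphi(x)\varphi(\theta_j(d))/\Delta_j(x)$. So the posterior of $\mathbf f(0)$ is carried by the two distinct points $\langle\theta_1,a_1(0)\rangle$ and $\langle\theta_2,a_2(0)\rangle$, with odds
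$$\frac{\varphi(\theta_1)}{\varphi(\theta_2)}\cdot\frac{\Delta_2(x_B(\eta))}{\Delta_1(x_B(\eta))}.$$
The density is positive and $\Psi$ is a diffeomorphism. Therefore any PIC kernel takes this value at $d(\eta)_\sigma$ for Lebesgue-almost every $\eta\in V$. Choose one $\eta$ for which this holds for all $\sigma$. The $\binom nr$ sets $B$ then give distinct values. ∎

*Proof of Theorem 2.8.* Let $r=\lceil n/2\rceil\ge2$ and $m=\lfloor r/2\rfloor$. For $s\in\mathbb R^m$ let
$$a(s)=(\cos s_1,\sin s_1,\dots,\cos s_m,\sin s_m),$$
with a constant coordinate $1$ appended if $r$ is odd. Let $\omega=(1,\mathrm e,\dots,\mathrm e^{m-1})$ and $\mathbf g(x)=\langle\Theta,a(x\omega)\rangle$. Its covariance is $\sum_k\cos(\omega_k(x-x'))$, plus $1$ if $r$ is odd, so $\mathbf g$ is stationary.

The random function $\mathbf f=\mathbf g(L\,\cdot)$ is tame by Lemma A.1, and Theorem 2.7 gives the upper bound. For the lower bound we apply Lemma 4.4 with $a_1(x)=a(x\omega)$ and $a_2(x)=a(\sqrt2x\omega)$. We choose $\eta^*$ so that
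$$h_{\eta^*}(x)=\cos x-2\cos(\sqrt2x).$$
Then $h_{\eta^*}(0)=-1$. It remains to find suitable zeros. We first choose their phases in the set
$$\Gamma=\{(s,t)\in\mathbb R^m\times\mathbb R^m:t_1=\arccos(\tfrac12\cos s_1)\},$$
which is an analytic graph over $\mathbb R^{2m-1}$. On $\Gamma^r$ define the analytic functions
$$P_1=\det(a(s^1),\dots,a(s^r)),\qquad P_2=\det(a(t^1),\dots,a(t^r)).$$
Neither vanishes identically. Indeed, the coordinates of $a$ are linearly independent on every nonempty open set, and both projections of $\Gamma$ have interior points.

*Step 1: $(P_2/P_1)^2$ is not constant on any nonempty open subset of $\{P_1\ne0\}$.*

Otherwise analyticity gives $P_2=cP_1$ on $\Gamma^r$, with $c\ne0$. Fix $r$ points at which $P_1\ne0$. By Cramer's rule, for every $(s,t)\in\Gamma$, the coordinates of $a(t)$ in the basis $(a(t^i))_i$ equal those of $a(s)$ in the basis $(a(s^i))_i$. Thus $a(t)$ is a fixed linear function of $a(s)$ on $\Gamma$. Fixing $s_2,\dots,s_m$, we obtain
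$$\sqrt{1-\tfrac14\cos^2s_1}=\sin t_1=c_0+c_1\cos s_1+c_2\sin s_1.$$
The left side has period $\pi$, which forces $c_1=c_2=0$. But the left side is not constant, a contradiction.

*Step 2: There is $\gamma\in\Gamma^n$ for which all $P_j(\gamma_B)$, $|B|=r$, are nonzero and the ratios $|P_2(\gamma_B)/P_1(\gamma_B)|$ are pairwise distinct.*

For $B\ne B'$ consider the analytic function
$$P_2(\gamma_B)^2P_1(\gamma_{B'})^2-P_1(\gamma_B)^2P_2(\gamma_{B'})^2$$
on $\Gamma^n$. Suppose it vanished identically. Divide by $P_1(\gamma_B)^2P_1(\gamma_{B'})^2$, and differentiate in a point $\gamma_i$ with $i\in B\setminus B'$. The derivative of $(P_2/P_1)^2$ in one of its arguments then vanishes on a dense subset of $\{P_1\ne0\}$, and hence on all of that set. By symmetry the same holds in every argument, contradicting Step 1.

So the product of all these functions and all the $P_j(\gamma_B)$ is a nonzero analytic function. Take $\gamma$ where it does not vanish.

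*Step 3: Passing to zeros.* The conditions of Step 2 are open in $(\mathbb R^{2m})^n$ and $2\pi$-periodic in each coordinate. Put $v=(\omega,\sqrt2\omega)$. It suffices to approximate each point of $\Gamma$, modulo $2\pi$, by points $xv$ with $x$ a simple zero of $h_{\eta^*}$.

Let $H(s,t)=\cos s_1-2\cos t_1$, so that $h_{\eta^*}(x)=H(xv)$. At a point $\gamma_0\in\Gamma$ the function $H$ vanishes, and its derivative in the direction $v$ is
$$-\sin s_1+2\sqrt2\sin t_1\ge\sqrt6-1>0.$$
Fix a small $\delta>0$. For every $\gamma'$ close enough to $\gamma_0$, the function $u\mapsto H(\gamma'+uv)$ changes sign on $[-\delta,\delta]$ and has positive derivative there.

The entries of $v$ are linearly independent over $\mathbb Q$, since $\mathrm e$ is transcendental. By Kronecker's theorem the line $\mathbb Rv$ is therefore dense modulo $2\pi$, and we may take $\gamma'\equiv x'v$ for some $x'\in\mathbb R$. This gives a simple zero within $\delta$ of $x'$. Since $\delta$ and $|\gamma'-\gamma_0|$ can be arbitrarily small, the approximation follows.

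The $n$ zeros obtained are distinct, because any two of them occur together in a nonzero determinant. Lemma 4.4 gives $N_n(\mathbf f(0))\ge\binom nr=\binom n{\lfloor n/2\rfloor}$. ∎

### 4.3 The whole order is needed (Theorem 2.9)

We first build a device with two sites and two hidden bits. Its unordered data show the bit of the site that was visited first, and nothing else about the order or the bits. This resembles oblivious transfer in cryptography [6].

Let $K=\{0,1\}^{\mathbb N}$, with coordinatewise addition modulo $2$ and uniform measure $\mathfrak m$. Every $u\in K$ splits uniquely into the words $0$, $10$ and $11$. Let $\tau(u)$ be obtained by exchanging the words $0$ and $11$. Then $\tau$ is a continuous involution.

Under $\mathfrak m$ the words are i.i.d. with probabilities $\frac12,\frac14,\frac14$. Put $\mathfrak m_0=\mathfrak m$, and let $\mathfrak m_1$ be the image of $\mathfrak m$ under $\tau$. The word $0$ has limiting frequency $\frac12$ under $\mathfrak m_0$ and $\frac14$ under $\mathfrak m_1$. Hence a sample from $\mathfrak m_b$ determines $b$ almost surely.

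A *switch* with bits $b_0,b_1$ is the following pair of random maps $G_0,G_1\colon K\to K^2$, which we call its *sites*. Let $\alpha_0,\alpha_1,w$ be independent with law $\mathfrak m$, and set
$$G_i(x)=\bigl(\alpha_{1-i}+\tau(x+\alpha_i),\ t_i(x)\bigr),\qquad t_i(x)=\begin{cases}\tau^{b_i}(x+\alpha_i)&\text{if }b_0\ne b_1,\\ \tau^{b_i}(w)&\text{if }b_0=b_1.\end{cases}$$

**Lemma 4.5 (Switch).** Fix $i\in\{0,1\}$. Let $x_i\sim\mathfrak m$ be independent of the switch, and let $x_{1-i}$ be the first coordinate of $G_i(x_i)$. Then there is a random $t\in K$ with
$$G_0(x_0)=(x_1,t),\qquad G_1(x_1)=(x_0,t),$$
and the *transcript* $(x_0,x_1,t)$ has law $\mathfrak m\otimes\mathfrak m\otimes\mathfrak m_{b_i}$.

*Proof.* Let $u=x_i+\alpha_i$, so that $x_{1-i}+\alpha_{1-i}=\tau(u)$. The first coordinate of $G_{1-i}(x_{1-i})$ is $\alpha_i+\tau^2(u)=x_i$. If the bits differ, its second coordinate is $\tau^{b_{1-i}+1}(u)=\tau^{b_i}(u)=t_i(x_i)$. If they agree, both second coordinates equal $\tau^{b_i}(w)$.

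The variables $x_i,u,x_{1-i},w$ are independent and uniform, because each is uniform given the preceding ones. This gives the law of the transcript. ∎

We will attach switches to every pair of evaluations. The next lemma chooses their bits so that the visible ones reveal exactly one prescribed quantity. It is a standard randomized encoding from cryptography [7, 9], and we include a proof for completeness.

**Lemma 4.6 (Encoding).** Let $\mathcal P$ be a finite nonempty set and let $\psi\colon\{0,1\}^{\mathcal P}\to\mathbb Z_q$ be any map. There are a length $\ell$ and, for each $z\in\mathbb Z_q$, random strings $b_{e,i}\in\{0,1\}^\ell$, indexed by $e\in\mathcal P$ and $i\in\{0,1\}$, with the following property. For every $o\in\{0,1\}^{\mathcal P}$, the law of $(b_{e,o_e})_{e\in\mathcal P}$ depends on $(z,o)$ only through $z+\psi(o)$, and a fixed function recovers $z+\psi(o)$ from these strings.

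*Proof.* Choose $\rho\in\{0,1\}^{\mathcal P}$ uniformly. Given $\rho$, and independently for each $c\in\{0,1\}^{\mathcal P}$, choose shares $(S_{e,c})_{e\in\mathcal P}$ uniformly in $\mathbb Z_q^{\mathcal P}$ subject to
$$\sum_eS_{e,c}=z+\psi(c\oplus\rho).$$
Let $b_{e,i}$ be a binary code for the bit $i\oplus\rho_e$ together with the list of those $S_{e,c}$ for which $c_e=i\oplus\rho_e$.

The strings selected by $o$ contain the vector $c^*=o\oplus\rho$, which is uniform. They contain all shares for $c^*$, which are uniform subject to having sum $z+\psi(o)$. For every other $c$ they contain a proper subfamily of the shares, determined by $c^*$. Such a subfamily is uniform, independently of the rest. Both claims follow. ∎

*Proof of Theorem 2.9.* Let $Z$ be uniform on $[0,1)$, and let $\chi$ be the bump function of Example 3.1. For each $n\ge2$ we construct a smooth random function $\mathbf f_n$ supported in $(n,n+1)$, using $Z_n=\lfloor n!Z\rfloor$ and fresh independent randomness. Then
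$$\mathbf f=Z\chi+\sum_{n\ge2}\mathbf f_n$$
is smooth, and $\mathbf f(0)=Z$.

*The function.* Fix $n$ and put $q=n!$. Call the elements of $[n]$ *labels*, and let $\mathcal P$ be the set of unordered pairs of distinct labels. We regard $\sigma\in S_n$ as the order that visits label $\sigma(k)$ at time $k$. Put $o_e(\sigma)=0$ if the smaller label of $e$ is visited first, and $o_e(\sigma)=1$ otherwise. The map $\sigma\mapsto o(\sigma)$ is injective. We can therefore choose $\psi$ such that $\sigma\mapsto\psi(o(\sigma))$ is a bijection from $S_n$ onto $\mathbb Z_q$.

Draw the strings of Lemma 4.6 with $z=Z_n$. For every $e\in\mathcal P$ and $l\le\ell$, take a switch whose bits are the $l$-th bits of $b_{e,0}$ and $b_{e,1}$. Each switch has its own independent $\alpha_0,\alpha_1,w$. Assign its site $0$ to the smaller label of $e$ and its site $1$ to the larger one. Each label now owns $(n-1)\ell$ sites. Evaluating all sites of a label at once defines a random map
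$$\Phi\colon[n]\times K^{(n-1)\ell}\to K^{2(n-1)\ell}.$$
This map is jointly continuous in its argument and in the bits and parameters of the switches, which range over a compact metrizable space. Lemma B.1 provides fixed continuous injections $\iota,\jmath$ and a smooth random function $\mathbf f_n$ with
$$\mathbf f_n\circ\iota=\jmath\circ\Phi.$$
Here $\iota$ takes values in $(n,n+1)$, and $\mathbf f_n$ has values in $[0,1]$ and support in $(n,n+1)$. Evaluating $\mathbf f$ on the range of $\iota$ is thus the same as evaluating $\Phi$.

*The design.* At each step choose an unvisited label uniformly at random. Each of its sites needs an input. If the other site of the same switch has not been visited, use a fresh sample from $\mathfrak m$. If it has, use the first coordinate of the output observed there. Each location is a function of the earlier record and fresh randomness, so this is a design. The order $\Pi$ of the labels is uniform on $S_n$ and independent of $Z$ and of all switches.

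*The law of the data.* Let $\tilde D$ be the record sorted by label. Labels can be read from locations. So $\tilde D$ and the data set determine each other, and so do $D$ and $(\tilde D,\Pi)$.

By Lemma 4.5, $\tilde D$ is a fixed injective function of the transcripts of the switches, and this function does not involve $\Pi$. Given $Z$, $\Pi$ and all the strings, the transcripts are independent. Their laws are $\mathfrak m\otimes\mathfrak m\otimes\mathfrak m_b$, where $b$ runs through the bits of the strings $b_{e,o_e(\Pi)}$. Put
$$W=Z_n+\psi(o(\Pi))\in\mathbb Z_q.$$
By Lemma 4.6, the conditional law of $\tilde D$ given $(Z,\Pi)$ depends only on $W$. Moreover, $W$ is almost surely a measurable function of $\tilde D$, because the transcripts determine the selected strings.

*Part 1.* Given $Z$, the variable $W$ is uniform, since $\Pi$ is. Hence $\tilde D$ is independent of $Z$. Given $\Pi$, it is also uniform, since $Z_n$ is. Hence $\tilde D$ is independent of $\Pi$, and $D=\tilde D_\Pi$ is exchangeable.

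*Part 2.* The record determines $Z_n=W-\psi(o(\Pi))$ almost surely. Write $z(D)\in\{0,\dots,q-1\}$ for this function of the record. The conditional law of $D$ given $Z$ depends only on $Z_n$, so $qZ-Z_n$ is uniform and independent of $(Z_n,D)$. Thus, given $D$, the variable $Z$ is uniform on
$$I(D)=\Bigl[\frac{z(D)}q,\frac{z(D)+1}q\Bigr).$$
Replacing $D$ by $D_\sigma$ leaves $\tilde D$ unchanged and replaces $\Pi$ by $\Pi\circ\sigma$. So $z(D_\sigma)$ takes each of its $q$ possible values exactly once.

*Part 3.* Test with $G=I(D)$. By exchangeability, the expected error is at least
$$1-\mathbb E\,\kappa(D;I(D))=1-\frac1{n!}\,\mathbb E\sum_{\sigma\in S_n}\kappa\bigl(D_\sigma;I(D_\sigma)\bigr).$$
The sum involves at most $N$ probability measures. Each contributes at most $1$, because the intervals are disjoint. ∎

## A Gaussian conditionals

Let $\mathbf f$ be Gaussian with covariance function $\mathcal C$. For $x\in\mathbb X^k$ and $y\in\mathbb R^k$, the *canonical kernel* is the law of
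$$\mathbf f+\mathcal C(\cdot,x)\,\mathcal C(x,x)^+\,(y-\mathbf f(x)),$$
where $\mathbf f(x)=(\mathbf f(x_i))_{i\le k}$ and $^+$ denotes the Moore–Penrose inverse. It is a symmetric joint conditional distribution. The first part of the next lemma is known [2, 3]. We include a short proof because of Remark 2.5.

**Lemma A.1 (Gaussian priors and their mixtures).**

1. If $\mathbf f$ is Gaussian, the canonical kernel is PIC.
2. Suppose that $\mathbf f$ is Gaussian given a random variable $J$ in a standard Borel space. If $J$ takes countably many values, then $\mathbf f$ is tame. If the conditional covariance is almost surely strictly positive definite, then $\mathbf f$ has predictive densities.

*Proof.* Iterating the canonical kernel for a single point gives a PIC kernel, by Lemma 4.1. For fixed $x$, both this kernel and the canonical one are fixed Gaussian laws shifted by an affine function of $y$. Both are conditional distributions given $\mathbf f(x)=y$, so they agree on the support of the law of $\mathbf f(x)$. Almost surely $\mathbf f$ lies in the support of $\mu$. In that case $\mathbf f(x)$ lies in the support of its law for all $x$ simultaneously. This proves part 1.

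For part 2, realize the design as in Remark 2.3, with the $U_k$ independent of $(J,\mathbf f)$. It is then also a design conditionally on $J$. By part 1, the law of $\mathbf f(X_k)$ given $(J,D_{<k},X_k)$ is normal, possibly degenerate. Under strict positive definiteness its variance is positive at every new location. The predictive distribution is a mixture of these laws over $J$, which gives both claims. ∎

## B Smooth realization

**Lemma B.1 (From Cantor sets to smooth functions).** Let $\Xi$ be compact and metrizable, let $K_1$ and $K_2$ be homeomorphic to $\{0,1\}^{\mathbb N}$, and let $\Phi\colon\Xi\times K_1\to K_2$ be continuous. Let $U\subseteq\mathbb R$ be a nonempty open interval. There are continuous injections $\iota\colon K_1\to U$ and $\jmath\colon K_2\to\mathbb R$, and smooth functions $f_\xi\colon\mathbb R\to[0,1]$ supported in $U$, such that
$$f_\xi(\iota(u))=\jmath(\Phi(\xi,u))\qquad\text{for all }\xi\in\Xi,\ u\in K_1.$$
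The map $\xi\mapsto f_\xi$ is continuous in the supremum norm.

*Proof.* Let $\iota$ be any embedding of $K_1$ into $U$. Fix a compact interval $U'\subset U$ whose interior contains $\iota(K_1)$. Identify $K_2$ with $\{0,1\}^{\mathbb N}$, and let $\Phi_k$ be the $k$-th digit of $\Phi$, for $k\ge1$.

By uniform continuity, $\xi\mapsto\Phi_k(\xi,\cdot)$ is locally constant. It therefore takes only finitely many values. Each of these is a continuous $\{0,1\}$-valued function, so its two level sets have disjoint compact images under $\iota$. For each of these finitely many functions choose a smooth extension $\mathbb R\to[0,1]$ supported in $U'$. Write $h_{k,\xi}$ for the one with $h_{k,\xi}\circ\iota=\Phi_k(\xi,\cdot)$.

Choose $0<\epsilon_k\le2^{-k}$ with $\epsilon_{k+1}\le\epsilon_k/3$ and $\epsilon_k\max_\xi\|h_{k,\xi}\|_{C^k}\le2^{-k}$. Set
$$f_\xi=\sum_{k\ge1}\epsilon_kh_{k,\xi},\qquad\jmath(v)=\sum_{k\ge1}\epsilon_kv_k.$$
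The first series and each of its derivatives converge uniformly in the argument and in $\xi$. Hence $f_\xi$ is smooth, takes values in $[0,1]$ and depends continuously on $\xi$. The map $\jmath$ is continuous, and it is injective because $\sum_{l>k}\epsilon_l<\epsilon_k$. The claimed identity holds term by term. ∎
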